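# Minimax Estimation of the Noise Variance from Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the noise variance of a regression model can be estimated when each covariate is chosen after the earlier responses have been seen. For $T$ rounds of a linear model in dimension $d\ge2$, with covariates in the unit ball and parameter norm at most $B$, the minimax error has order $\min\{1,\,T^{-1/2}+\frac dT\ln(1+B\sqrt T/d)\}$, and we find the leading constant of the second term. For $\beta$-Hölder functions of $p$ variables the order is $T^{-1/2}+T^{-2\beta/(2\beta+p)}$. Both lower bounds hold even if the sampling policy is deterministic and known. For a $K$-armed bandit with an unknown policy the order is $\min\{1,\,T^{-1/2}+(K/T)^{3/2}\}$. The pooled sample variance misses this rate, and a new telescoping estimator attains it.

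**Keywords:** variance estimation, adaptive data collection, multi-armed bandit, minimax lower bound

## 1 Introduction

Estimating the noise variance is a basic step in regression. The variance sets the width of confidence intervals, tunes exploration in bandit algorithms, and measures the risk of a decision. It is also the smallest mean squared error that any predictor can achieve. In online advertising, sequential trials and active learning, it has to be estimated from data collected adaptively: in each of $T$ rounds, a policy looks at the past, selects a covariate, and observes a noisy response.

Without adaptivity, the variance is much easier to estimate than the regression function. In a linear model of dimension $d\le T/2$, least squares absorbs a known share of the noise. Correcting for the degrees of freedom gives an error of order $T^{-1/2}$, whatever the value of $d$. With adaptive covariates, the absorbed share depends on the policy and on the unknown parameter. The available guarantees, going back to Lai and Wei (1982), therefore carry a complexity term of order roughly $d\ln T/T$. To our knowledge, it has remained open whether this term is a defect of the residual sum of squares or a limit on all estimators.

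We answer this question for linear, nonparametric and multi-armed bandit models. In the first two, the term cannot be removed, because a suitable policy makes the signal look like additional noise. In the bandit model it can be reduced from $K/T$ to $(K/T)^{3/2}$, and no further.

### 1.1 Literature Review

Variance estimation under non-adaptive designs has a long history. Neyman and Scott (1948) show why the degrees-of-freedom correction matters when there are many unknown means. Von Neumann et al. (1941) and Rice (1984) remove the mean by differencing. For $\beta$-Hölder functions on a $p$-dimensional grid, the minimax error is of order $T^{-1/2}+T^{-2\beta/p}$ (see Munk et al. 2005; Wang et al. 2008; Cai et al. 2009). Random designs allow faster rates (see Shen et al. 2020; Aronow and Lopatto 2026; Dobriban et al. 2026). In the same spirit, Kong and Valiant (2018) estimate the best achievable error from fewer i.i.d. samples than learning requires.

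For adaptive designs, the known guarantees are upper bounds based on residuals. Lai and Wei (1982) prove that the mean squared residual is consistent if the largest eigenvalue of the Gram matrix is $e^{o(T)}$. Durand et al. (2018) give confidence bounds for the noise level in kernel regression, with a width that grows with the information gain. Lin et al. (2022) split the penalized residual sum of squares into the noise energy and self-normalized terms, and control the latter as in Abbasi-Yadkori et al. (2011). Our upper bound for the linear model starts from their decomposition.

Existing lower bounds for adaptive data address other targets. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) quantify the cost of adaptivity for the regression parameter and its linear functionals. Shin et al. (2020) find the sign of the bias for monotone functionals of bandit rewards, a class that does not contain the variance. Closest to our linear result, Chen et al. (2026) show that the self-normalized term can grow linearly in $T$ as soon as $d\ge2$. The idea of steering the covariates to inflate this term comes from these works, and the policy in our Lemma 3 is of that kind. A large self-normalized term, however, shows only that the residual estimator is biased. We show that two different variances produce the same distribution of the whole data set.

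### 1.2 Contributions and Outlines

We obtain the following results, with no logarithmic gap between the upper and lower bounds.

- For the linear model, we find the minimax error for all $T$, $B$ and $d\ge2$, together with its leading constant. We also show that no estimator can relax the Lai–Wei condition from $e^{o(T)}$ to $e^{\epsilon T}$.
- For Hölder classes, we find the minimax error for every smoothness and dimension. The rate $T^{-1/2}$ requires $\beta\ge p/2$, whereas $\beta\ge p/4$ suffices on a grid.
- For $K$-armed bandits, we give a minimax rate-optimal estimator that runs in linear time. It has error $O(T^{-1/2})$ for $K$ up to order $T^{2/3}$. The pooled sample variance loses this rate beyond order $T^{1/2}$.

Section 2 defines the problem and Section 3 presents the estimators. Section 4 states and proves the risk bounds. Section 5 closes with a remaining question.

## 2 Problem Setting

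Let $\mathcal F$ be a class of real functions on a set $\mathcal X$. At round $t=1,\dots,T$, a policy $\pi$ selects $x_t\in\mathcal X$ using its own randomness and the history $\mathcal H_{t-1}=(x_s,y_s)_{s<t}$. It then observes
$$y_t=f(x_t)+\eta_t .$$
The noise $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent of the past and of $x_t$. Both $f\in\mathcal F$ and $\sigma\in(0,1]$ are unknown. An estimator $\hat\sigma^2$ is a function of $\mathcal H_T$.

**Definition 1.** The minimax risks with an unknown policy and with a known policy are
$$\mathcal R_T=\inf_{\hat\sigma^2}\,\sup_\pi\,\sup_{f,\sigma}\mathbb E|\hat\sigma^2-\sigma^2|,\qquad \mathcal R_T^{\rm kn}=\sup_\pi\,\inf_{\hat\sigma^2}\,\sup_{f,\sigma}\mathbb E|\hat\sigma^2-\sigma^2| .$$

The first risk describes logged data and adversarial contexts. In the second, the estimator may be tailored to the policy. Clearly $\mathcal R_T^{\rm kn}\le\mathcal R_T\le1$. We study three models, writing $\|\cdot\|$ for the Euclidean norm.

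- **Linear model.** $\mathcal X$ is the unit ball of $\mathbb R^d$ with $d\ge2$, and $f(x)=x^\top\theta$ with $\|\theta\|\le B$.
- **Hölder model.** $\mathcal X=[0,1]^p$. The partial derivatives of $f$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
- **Bandit model.** $\mathcal X=[K]$, and the means $f(1),\dots,f(K)$ are arbitrary real numbers.

## 3 Variance Estimators

Each of the estimators (1)–(3) below is finally projected onto $[0,1]$, which cannot increase its error.

### 3.1 Residual Estimators for the Linear and Hölder Models

In the linear model, set
$$A=\frac{B\sqrt T}{d},\qquad \Gamma=(d-1)\ln(1+A),\qquad \lambda=\min\Big\{\frac d{B^2},\frac{\sqrt T}B\Big\},$$
and define
$$W=\min_{\vartheta\in\mathbb R^d}\Big\{\sum_{t=1}^T(y_t-x_t^\top\vartheta)^2+\lambda\|\vartheta\|^2\Big\},\qquad \hat\sigma^2=\frac{W+\Gamma}{T}.\tag{1}$$
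For large $A$, the fit absorbs an amount of noise energy between roughly $0$ and $2\Gamma$. The correction $\Gamma$ is the midpoint of this range.

In the Hölder model, let $\mathcal G$ be a smallest $\epsilon$-net of $\mathcal F$ in the supremum norm, with $\epsilon=T^{-\beta/(2\beta+p)}$. Define
$$\hat\sigma^2=\min_{g\in\mathcal G}\frac1T\sum_{t=1}^T(y_t-g(x_t))^2.\tag{2}$$

### 3.2 A Telescoping Estimator for the Bandit Model

Let $N_i$ be the number of pulls of arm $i$. Let $y_{i,s}=f(i)+\eta_{i,s}$ be the reward from its $s$-th pull. When every arm is pulled, the classical pooled variance is the within-arm sum of squares divided by $T-K$. A very simple policy already biases it, as shown in Appendix A.

**Proposition 1.** *For $T\ge2K$, there is a policy under which the pooled variance has bias at least $0.24(K-1)/(T-K)$ at $f=0$, $\sigma=1$.*

To reduce the bias, we multiply each residual by a factor whose sum over the pulls of an arm telescopes. An error in the fitted mean is then paid once per arm instead of once per pull.

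> **Algorithm 1** (Telescoping estimator, for $T\ge2K$).
>
> 1. Set $m=\lfloor T/(2K)\rfloor$ and $\psi(z)=\max\{-4,\min\{z,4\}\}$.
> 2. For each arm with $N_i>m$, let $\bar y_i$ be the average of its first $m$ rewards. Set $g_{i,m}=0$, and $g_{i,s}=\psi(y_{i,s}-y_{i,s-1})$ for $m<s\le N_i$.
> 3. Summing over all pairs $(i,s)$ with $m<s\le N_i$, compute
> $$U=\sum_{i,s}(y_{i,s}-\bar y_i)(g_{i,s}-g_{i,s-1}),\qquad D=\sum_{i,s}\mathbf 1\{|y_{i,s}-y_{i,s-1}|\le4\}.$$
> 4. Return
> $$\hat\sigma^2=U/\max\{D,1\}.\tag{3}$$

## 4 Risk Analysis

We state the three main results first and prove them afterwards. The constants in $\asymp$ are universal in Theorems 1 and 3. In Theorem 2 they depend only on $(\beta,p,L)$.

**Theorem 1.** *In the linear model, for all $T\ge1$, $d\ge2$ and $B>0$,*
$$\mathcal R_T^{\rm kn}\asymp\mathcal R_T\asymp\min\Big\{1,\ \frac1{\sqrt T}+\frac dT\ln\Big(1+\frac{B\sqrt T}d\Big)\Big\}.$$
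*Along any sequence of problems with $A\to\infty$ and $\Gamma/T\to0$, both risks equal*
$$(1+o(1))\,\frac{d-1}T\ln\frac{B\sqrt T}d+O(T^{-1/2}).$$
*Estimator (1) attains both bounds.*

**Theorem 2.** *In the Hölder model, for all $\beta>0$, $p\ge1$, $L>0$ and $T\ge1$,*
$$\mathcal R_T^{\rm kn}\asymp\mathcal R_T\asymp T^{-1/2}+T^{-2\beta/(2\beta+p)}.$$
*Estimator (2) attains this rate.*

**Theorem 3.** *In the bandit model, for all $T,K\ge1$,*
$$\mathcal R_T\asymp\min\{1,\ T^{-1/2}+(K/T)^{3/2}\}.$$
*For $T\ge2K$, the risk of estimator (3) is at most $36T^{-1/2}+32(K/T)^{3/2}+e^{-T/100}$.*

**Remark 1.** Take $B=\sqrt d$, so that the coefficients may be of order one, and let $d=K\le T/2$. Without adaptivity, the linear and bandit models both have rate $T^{-1/2}$. Adaptivity adds $(d/T)\ln(T/d)$ to the first and only $(d/T)^{3/2}$ to the second. Its cost is therefore not determined by the number of parameters. In Theorem 2, the second term is the classical squared-error rate for learning $f$ itself.

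### 4.1 Proof Outline

For the upper bounds in Theorems 1 and 2, we compare the residual sum of squares with $\sum_t\eta_t^2$. To obtain the constant $d-1$ instead of $d$, we apply the self-normalized bound at a regularization level matched to the smallest eigenvalue of the Gram matrix. For Theorem 3, Gaussian integration by parts turns $U-\sigma^2D$ into a martingale plus one small boundary term per arm.

Every lower bound compares the variances $\sigma_0^2=1-\delta$ and $\sigma_1^2=1$. We arrange that the posterior uncertainty about $f(x_t)$ supplies the missing variance $\delta$ in each round, so that $y_t$ has the same predictive law, exactly or nearly, under both hypotheses. Each observation disturbs this match, and the policy has to restore it. In the linear model, it chooses $x_t$ with posterior mean response zero and posterior variance $\delta$. In the Hölder model, it matches finitely many moments. In the bandit model, it abandons an arm at random so as to perform rejection sampling on the posterior.

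### 4.2 Formal Proof of Theorem 1

We begin with a standard reduction, which is used in all three models.

**Lemma 1.** *For $j=0,1$, draw $(\pi,f)$ from a prior $\Pi_j$, and let $P_j$ be the resulting law of $\mathcal H_T$ under variance $\sigma_j^2$. Suppose $\Pi_0(f\notin\mathcal F)\le\alpha$ and $\Pi_1(f\notin\mathcal F)=0$. Then*
$$\mathcal R_T\ge\tfrac\delta2\big(1-\alpha-\mathrm{TV}(P_0,P_1)\big).$$
*If both priors use the same fixed policy, the bound also holds for $\mathcal R_T^{\rm kn}$.*

*Proof.* Let $\ell_j=\min\{|\hat\sigma^2-\sigma_j^2|,\delta\}$. Since $\ell_0+\ell_1\ge\delta$, we have $\mathbb E_0\ell_0+\mathbb E_1\ell_1\ge\delta(1-\mathrm{TV}(P_0,P_1))$. The left side is at most $\alpha\delta$ plus twice the worst-case risk of $\hat\sigma^2$. ∎

Take $f=0$, a constant policy and $\delta=1/(2\sqrt T)$. Then $\mathrm{KL}(P_0\|P_1)\le T\delta^2/2=1/8$, so $\mathrm{TV}(P_0,P_1)\le1/4$ by Pinsker's inequality. In each model, therefore,
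$$\mathcal R_T^{\rm kn}\ge\tfrac3{16}T^{-1/2}.\tag{4}$$

For the linear model, write $S=\sum_t\eta_tx_t$ and $V=\sum_tx_tx_t^\top$. For $l>0$, let
$$Q(l)=S^\top(lI+V)^{-1}S,\qquad M(l)=\det(I+V/l)^{-1/2}\,e^{Q(l)/(2\sigma^2)}.$$
Part (i) of the next lemma follows the decomposition of Lin et al. (2022). Part (ii) is the method of mixtures (see de la Peña et al. 2004; Abbasi-Yadkori et al. 2011).

**Lemma 2.** *Let $\Delta=\sum_t\eta_t^2-W$.*

*(i) $-\lambda B^2\le\Delta\le\big(\sqrt{Q(\lambda)}+\sqrt\lambda B\big)^2$.*

*(ii) For each fixed $l>0$, $\mathbb EM(l)=1$ and $\mathbb EQ(l)\le d\ln(1+T/(dl))$.*

*Proof.* (i) Substituting $\vartheta=\theta+u$ in (1) and minimizing over $u$ gives
$$\Delta=(S-\lambda\theta)^\top(\lambda I+V)^{-1}(S-\lambda\theta)-\lambda\|\theta\|^2 .$$
The lower bound is immediate. The upper bound follows from the triangle inequality and $\lambda^2\theta^\top(\lambda I+V)^{-1}\theta\le\lambda B^2$.

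(ii) For fixed $u$, the variable $\exp\big(u^\top S/\sigma^2-u^\top Vu/(2\sigma^2)\big)$ is the last value of a martingale with mean one. Its integral over $u\sim\mathcal N(0,\sigma^2I/l)$ is $M(l)$. Jensen's inequality then gives $\mathbb EQ(l)\le\sigma^2\,\mathbb E\ln\det(I+V/l)$. The claim follows from $\operatorname{tr}V\le T$ and concavity of the logarithm. ∎

The next lemma constructs the hard policy. Whenever a choice is not unique, we fix a Borel rule for making it.

**Lemma 3.** *Let $k\ge2$, $\tau>0$ and $0<\delta<1$. There is a deterministic policy with covariates in $\mathbb R^k$ satisfying*
$$\|x_t\|^2\le\frac\delta\tau(1-\delta)^{-(t-1)/(k-1)}\quad\text{for all }t\ge1,$$
*under which the entire history has the same law in the following two cases:*

- *$\theta\sim\mathcal N(0,\tau I_k)$ and $\sigma^2=1-\delta$;*
- *$\theta=0$ and $\sigma^2=1$.*

*Proof.* Start from $\mu_0=0$ and $\Sigma_0=\tau I_k$. At round $t$, the plane spanned by two leading orthonormal eigenvectors of $\Sigma_{t-1}$ contains a unit vector $u$ orthogonal to $\mu_{t-1}$. Choose $x_t=u\sqrt{\delta/(u^\top\Sigma_{t-1}u)}$, so that
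$$x_t^\top\mu_{t-1}=0,\qquad x_t^\top\Sigma_{t-1}x_t=\delta.\tag{5}$$
After observing $y_t$, set
$$\mu_t=\mu_{t-1}+\Sigma_{t-1}x_ty_t,\qquad\Sigma_t=\Sigma_{t-1}-\Sigma_{t-1}x_tx_t^\top\Sigma_{t-1}.$$
By (5), $0\prec\Sigma_t\preceq\tau I_k$ and $\det\Sigma_t=(1-\delta)\det\Sigma_{t-1}$. The second largest eigenvalue $e_2$ of $\Sigma_{t-1}$ thus satisfies
$$\tau e_2^{k-1}\ge\det\Sigma_{t-1}=\tau^k(1-\delta)^{t-1}.$$
Since $u^\top\Sigma_{t-1}u\ge e_2$, the bound on $\|x_t\|^2$ follows.

In the first case, suppose inductively that the posterior of $\theta$ given $\mathcal H_{t-1}$ is $\mathcal N(\mu_{t-1},\Sigma_{t-1})$. By (5), the conditional law of $y_t$ is $\mathcal N(0,\delta+1-\delta)=\mathcal N(0,1)$. Gaussian conditioning then shows that the new posterior is $\mathcal N(\mu_t,\Sigma_t)$. Hence the responses are i.i.d. standard normal, as they are in the second case. In both cases the covariates are the same functions of the responses. ∎

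*Proof of Theorem 1.* **Upper bound.** If $A\ge1$, then $\lambda B^2=d$ and $T/(d\lambda)=A^2$. If $A<1$, then $\lambda B^2=dA$ and $T/(d\lambda)=A$. In either case, $\lambda B^2$ and $\mathbb EQ(\lambda)$ are at most $2d\ln(1+A)$. Since $\mathbb E|\sum_t\eta_t^2-T\sigma^2|\le\sqrt{2T}$, we have
$$T\,\mathbb E|\hat\sigma^2-\sigma^2|\le\sqrt{2T}+\mathbb E|\Gamma-\Delta|.\tag{6}$$
By Lemma 2, $\mathbb E|\Gamma-\Delta|\le\Gamma+2\mathbb EQ(\lambda)+2\lambda B^2\le9d\ln(1+A)$. This gives the claimed order.

For the constant, let $A\to\infty$, so that $\lambda B^2=d=o(\Gamma)$. Put $\kappa=1/\ln A\le1$. Let $\nu$ be the smallest eigenvalue of $V$, and note that $\nu\le T/d=\lambda A^2$. Let $l_*$ be the largest number of the form $2^j\lambda$, $j\ge0$, that does not exceed $\lambda+\kappa\nu$. Then
$$\max\{\lambda,\kappa\nu/2\}\le l_*\le(1+A^2)\lambda,\qquad l_*I+V\preceq(1+\kappa)(\lambda I+V).$$
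Treating the smallest eigenvalue separately from the other $d-1$, we obtain
$$\ln\det(I+V/l_*)\le\ln(1+2/\kappa)+(d-1)\ln(1+2A^2)\le\ln(1+2/\kappa)+2\Gamma+d .$$

Define $Z=\ln\big(1+\sum_jM(2^j\lambda)\big)$, where the sum is over $j\ge0$ with $2^j\le1+A^2$. Lemma 2 and Jensen's inequality give $\mathbb EZ\le\ln(2+\log_2(1+A^2))=o(\Gamma)$. Since $\ln M(l_*)\le Z$ and $\sigma\le1$,
$$Q(\lambda)\le(1+\kappa)Q(l_*)\le(1+\kappa)\big(2\Gamma+d+\ln(1+2/\kappa)+2Z\big)=:2\Gamma+Y .$$
Here $Y\ge0$ and $\mathbb EY=o(\Gamma)$, uniformly over $\pi$, $\theta$ and $\sigma$. Lemma 2(i) now yields
$$|\Gamma-\Delta|\le\Gamma+Y+d+2\sqrt{d(2\Gamma+Y)} .$$
The right side has expectation $(1+o(1))\Gamma$, and we insert this in (6).

**Lower bound.** Fix $2\le k\le d$ and $0<\alpha<1$, and write $A_k=B\sqrt T/k$. Let $z>0$ satisfy $ze^z\le\alpha A_k^2$. Apply Lemma 3 on the first $k$ coordinates, with
$$\tau=\alpha B^2/k,\qquad\delta=1-e^{-(k-1)z/T}\le kz/T .$$
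For $t\le T$ we get $\|x_t\|^2\le ze^z/(\alpha A_k^2)\le1$, so the policy is admissible. Markov's inequality gives $\mathbb P(\|\theta\|>B)\le\alpha$. By Lemma 1,
$$\mathcal R_T^{\rm kn}\ge\frac{1-\alpha}2\big(1-e^{-(k-1)z/T}\big).\tag{7}$$

Take $\alpha=1/2$ and $z=\frac12\ln(1+A_k^2/2)$, which is allowed because $ze^z\le e^{2z}-1$. If $A_k\ge1$, then $z\ge\frac14\ln(1+A_k)$, and (7) gives
$$\mathcal R_T^{\rm kn}\ge\frac18\min\Big\{1,\frac{k\ln(1+A_k)}{8T}\Big\}.$$
There are three cases.

- If $A\ge1$, take $k=d$.
- If $A<1$ and $B\sqrt T\ge2$, take $k=\lfloor B\sqrt T\rfloor$. Then $2\le k\le d$, $A_k\ge1$ and $k\ge dA/2\ge\frac d2\ln(1+A)$.
- If $B\sqrt T<2$, then $\frac dT\ln(1+A)\le2/T$, and (4) alone suffices.

Together with (4), these cases give the claimed order.

For the constant, take $k=d$, $\alpha=1/\ln A$ and $z=\ln(\alpha A^2)-\ln\ln(\alpha A^2)$. For large $A$ we have $ze^z\le\alpha A^2$ and $z=(2+o(1))\ln A$. Since $\Gamma/T\to0$, the right side of (7) is $(1+o(1))\Gamma/T$. ∎

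Lemma 3 also settles the sharpness of the Lai–Wei condition, where the covariates are not required to be bounded.

**Corollary 1.** *For every $\epsilon>0$, there is a deterministic policy in $\mathbb R^2$ with $\lambda_{\max}(\sum_{t\le T}x_tx_t^\top)\le Te^{\epsilon T}$ for all $T$, under which no estimator of $\sigma^2$ is consistent for all $\theta\in\mathbb R^2$ and $\sigma\in(0,1]$.*

*Proof.* Use Lemma 3 with $k=2$, $\tau=1$ and $\delta=1-e^{-\epsilon}$, so that $\|x_t\|^2\le e^{\epsilon t}$. Under the common law, a consistent estimator would converge in probability to $1$. By bounded convergence over $\theta$, it would also converge to $1-\delta$, a contradiction. ∎

### 4.3 Formal Proof of Theorem 2

In this subsection, $C$ denotes constants that depend only on $(\beta,p,L)$. Independent Gaussian coefficients would cost a logarithmic factor in the Hölder norm, so we use bounded priors that match Gaussian moments. Wang et al. (2008) use such priors for a fixed design. Here the moments must be matched again after every observation, and the next lemma provides the freedom to do so.

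**Lemma 4.** *Let $\beta<p/2$ and $q=\lceil p/(2\beta)\rceil$. There exist a probability vector $w^*\in\mathbb R^q$ with positive entries and constants $\rho,b>0$ with the following properties.*

*(i) There is a continuous map $w\mapsto a(w)\in[-b,b]^q$, defined on probability vectors with $\|w-w^*\|\le\rho$, such that for all $0<\delta\le1/2$,*
$$\chi^2\Big(\sum_iw_i\,\mathcal N\big(\sqrt\delta\,a_i(w),1-\delta\big)\ \Big\|\ \mathcal N(0,1)\Big)\le C\delta^{q+1}.$$

*(ii) There is a map $\Phi:\mathbb R^p\to\mathbb R^q$ with finite $\beta$-Hölder norm that vanishes outside $[\frac14,\frac34]^p$ and maps $[\frac13,\frac23]^p$ onto $[-b,b]^q$.*

*Proof.* (i) Let $a^*$ and $w^*$ be the nodes and weights of the $q$-point Gauss quadrature rule for $\xi\sim\mathcal N(0,1)$. The nodes are distinct, the weights are positive, and $(a^*,w^*)$ solves
$$\sum_iw_ia_i^l=\mathbb E\xi^l,\qquad l=1,\dots,q.\tag{8}$$
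The Jacobian in $a$ has entries $l\,w_i^*(a_i^*)^{l-1}$. This is a Vandermonde matrix with rescaled rows and columns, so it is invertible. The implicit function theorem gives a bounded continuous solution $a(w)$ of (8) for $\|w-w^*\|\le\rho$.

Let $\mathrm{He}_l$ be the Hermite polynomials, normalized so that $\mathbb E\,\mathrm{He}_l(\xi)^2=l!$. Mehler's formula states that, for $|r|<1$, the density of $\mathcal N(ra,1-r^2)$ relative to $\mathcal N(0,1)$ is $\sum_{l\ge0}r^l\,\mathrm{He}_l(a)\mathrm{He}_l(y)/l!$. By orthogonality, the divergence in (i) equals
$$\sum_{l\ge1}\frac{\delta^l}{l!}\Big(\sum_iw_i\mathrm{He}_l(a_i(w))\Big)^2 .$$
The terms with $l\le q$ vanish by (8). By Jensen's inequality, the remaining terms sum to at most
$$(2\delta)^{q+1}\max_{|a|\le b}\sum_{l\ge0}2^{-l}\,\mathrm{He}_l(a)^2/l! .$$
This maximum is finite, by Mehler's formula with $r=1/2$ and $y=a$.

(ii) If $\beta\ge1/2$, then $q\le p$, and an affine map sends $[\frac13,\frac23]^p$ onto $[-b,b]^q$.

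If $\beta<1/2$, put $k=\lceil1/(2\beta)\rceil$, so that $q\le pk$ and $\beta\le1/k$. There is a surjection $[0,1]\to[0,1]^k$ that is Hölder continuous with exponent $1/k$ (see Milne 1980). Extend it by constants to $\mathbb R$ and apply it to each of the $p$ coordinates. Keep $q$ of the $pk$ outputs, and rescale the domain and range.

In either case, multiply by a smooth cutoff that equals one on $[\frac13,\frac23]^p$ and vanishes outside $[\frac14,\frac34]^p$. ∎

*Proof of Theorem 2.* **Upper bound.** The net satisfies $\ln|\mathcal G|\le C\epsilon^{-p/\beta}$ (Kolmogorov and Tikhomirov 1959). For $g\in\mathcal G$, let
$$\Delta_g=\sum_t\eta_t^2-\sum_t(y_t-g(x_t))^2=2\sum_t\eta_t\,(g-f)(x_t)-\sum_t(g-f)(x_t)^2 .$$
As in Lemma 2, $\mathbb Ee^{\Delta_g/(2\sigma^2)}=1$. Jensen's inequality therefore gives $\mathbb E(\max_g\Delta_g)_+\le2\ln(1+|\mathcal G|)$. A fixed $g$ within $\epsilon$ of $f$ shows that $\mathbb E(\max_g\Delta_g)_-\le2\epsilon\sqrt T+T\epsilon^2$. Consequently,
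$$\mathbb E|\hat\sigma^2-\sigma^2|\le\sqrt{2/T}+C\epsilon^{-p/\beta}/T+2\epsilon/\sqrt T+\epsilon^2,$$
which has the claimed order.

**Lower bound.** By (4), we may assume $\beta<p/2$. Let
$$n=\lceil T^{1/(2\beta+p)}\rceil,\qquad\delta=c_0n^{-2\beta},$$
where $c_0\le1/2$ is a small constant. Divide $[0,1]^p$ into $n^p$ cells of side $1/n$, with lower corners $o_c$. Under hypothesis 1, let $f=0$. Under hypothesis 0, draw independent labels $J_c\in[q]$ with law $w^*$, and let
$$f(x)=\sqrt\delta\sum_c\Phi_{J_c}\big(n(x-o_c)\big).$$
The supports of the summands are at least $1/(2n)$ apart. The Hölder norm of $f$ is thus at most $C\sqrt\delta\,n^\beta=C\sqrt{c_0}$, so $f\in\mathcal F$ for small $c_0$.

The policy keeps a probability vector $w^c$ for each cell, initially $w^*$. Call a cell *open* if $\|w^c-w^*\|\le\rho$. In each round, the policy takes the first open cell $c$ and a point $x_t$ in its middle cube with
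$$\Phi(n(x_t-o_c))=a(w^c).$$
Let $\phi_i$ be the density of $\mathcal N(\sqrt\delta\,a_i(w^c),1-\delta)$, and let $\bar\phi=\sum_iw_i^c\phi_i$. After seeing $y_t$, the policy replaces $w_i^c$ by $w_i^c\phi_i(y_t)/\bar\phi(y_t)$. If no cell is open, it queries $x_t=0$, where $f$ vanishes, and makes no update. This policy is deterministic and is the same under both hypotheses.

Under $P_0$, the labels are conditionally independent given the history, with laws $w^c$. Hence $(w^c)_c$ is a martingale, and $y_t$ has conditional density $\bar\phi$ as long as some cell is open. The conditional expected squared increment of the martingale is
$$\sum_i(w_i^c)^2\chi^2(\phi_i\|\bar\phi)\le\max_{i,j}\chi^2(\phi_i\|\phi_j)\le e^{8b^2\delta}-1\le C\delta,$$
where we used convexity of $\chi^2$ in its second argument. Martingale increments are orthogonal, so after $T$ rounds $\mathbb E_0\sum_c\|w^c-w^*\|^2\le CT\delta$. By Markov's inequality,
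$$P_0(\text{no cell is open after round }T)\le\frac{CT\delta}{\rho^2n^p}\le Cc_0.\tag{9}$$

Let $P'$ be the law that follows $P_0$ while some cell is open and draws standard normal responses afterwards. A closed cell never reopens, so (9) gives $\mathrm{TV}(P_0,P')\le Cc_0$. By the chain rule, $\mathrm{KL}\le\chi^2$, Lemma 4(i) and $2\beta q\ge p$,
$$\mathrm{KL}(P'\|P_1)\le CT\delta^{q+1}\le Cc_0\,Tn^{-(2\beta+p)}\le Cc_0 .$$
For small $c_0$, Pinsker's inequality yields $\mathrm{TV}(P_0,P_1)\le1/2$. Lemma 1 gives $\mathcal R_T^{\rm kn}\ge\delta/4$. The result follows from $n\le2T^{1/(2\beta+p)}$ and (4). ∎

### 4.4 Formal Proof of Theorem 3

The first lemma controls the estimating equation behind Algorithm 1.

**Lemma 5.** *For $T\ge2K$ and every policy,*
$$\mathbb E|U-\sigma^2D|\le9\sqrt T+4K/\sqrt m,\qquad\mathbb P(D<T/4)\le e^{-T/100}.$$

*Proof.* Let $\bar\eta_i=\bar y_i-f(i)$. We have $y_{i,s}-\bar y_i=\eta_{i,s}-\bar\eta_i$, and $g_{i,s}=\psi(\eta_{i,s}-\eta_{i,s-1})$ for $s>m$. The terms that multiply $\bar\eta_i$ telescope, so
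$$U-\sigma^2D=\sum_{i,s}\Big[\eta_{i,s}(g_{i,s}-g_{i,s-1})-\sigma^2\mathbf 1\{|\eta_{i,s}-\eta_{i,s-1}|\le4\}\Big]-\sum_{i:N_i>m}\bar\eta_i\,g_{i,N_i}.$$

When the policy decides to pull arm $i$ for the $s$-th time, $\eta_{i,s-1}$ and $g_{i,s-1}$ are already determined, while $\eta_{i,s}$ is fresh. For $\eta\sim\mathcal N(0,\sigma^2)$ and any constant $a$, Gaussian integration by parts (Stein 1981) gives
$$\mathbb E[\eta\,\psi(\eta-a)]=\sigma^2\,\mathbb P(|\eta-a|\le4).$$
Ordered by round, the bracketed terms are therefore martingale differences. Each is bounded by $8|\eta_{i,s}|+1$ in absolute value, so their sum has $L^2$ norm at most $9\sqrt T$.

For the last sum, note that $\sum_{s\le\min\{m,N_i\}}\eta_{i,s}$ is a martingale sum with second moment at most $m$. It equals $m\bar\eta_i$ when $N_i>m$. Since $|g_{i,N_i}|\le4$, each arm contributes at most $4/\sqrt m$ in expected absolute value.

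Finally, the sum defining $D$ has at least $T-Km\ge T/2$ terms. A term can vanish only if one of its two noise variables exceeds $2$ in absolute value, and each noise variable appears in at most two terms. Hence $D\ge T/4$ unless more than $T/8$ rounds have $|\eta_t|>2$. Since $\mathbb P(|\eta_t|>2)<1/20$, Hoeffding's inequality bounds the probability of this event by $e^{-2T(3/40)^2}\le e^{-T/100}$. ∎

The second lemma shows that random stopping can hide a variance gap of order $m^{-3/2}$ over $m$ pulls of one arm. Here $m$ is any positive integer.

**Lemma 6.** *Let $\delta=m^{-3/2}/18$. For $j=0,1$, there are a prior on a mean $\theta$ and, for each $\theta$, a randomized stopping time $N\in[m]$ for i.i.d. rewards $y_s\sim\mathcal N(\theta,\sigma_j^2)$, with the following properties. The marginal law of $(N,y_1,\dots,y_N)$ does not depend on $j$, and $\mathbb P(N=m)\ge2/3$.*

*Proof.* Put
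$$\gamma=\frac1{18m^2},\qquad v_s=(2m-s)\gamma,\qquad v_{s,j}=v_s+1-\sigma_j^2\qquad(0\le s\le m).$$
Since $\delta\le m\gamma$, we have $v_{s,j}^2\le9m^2\gamma^2=\gamma/2$. Define $\mu_0=0$ and
$$\mu_{s+1}=\mu_s+\frac{v_s}{1+v_s}(y_{s+1}-\mu_s),\qquad\zeta_{s+1}=\frac{y_{s+1}-\mu_s}{\sqrt{1+v_s}} .$$
We build the stopping rule so that, for $0\le s<m$, under hypothesis $j$,
$$\theta\mid(y_1,\dots,y_s,\ N>s)\ \sim\ \mathcal N(\mu_s,v_{s,j}).\tag{10}$$
For $s=0$, this defines the prior.

Suppose (10) holds for $s$. Then $y_{s+1}$ has conditional law $\mathcal N(\mu_s,1+v_s)$ under both hypotheses. If $s+1=m$, we stop. Otherwise, let $h_j$ be the posterior density of $\theta$ after observing $y_{s+1}$. It is Gaussian, with mean and variance
$$\tilde\mu_j=\mu_s+\frac{v_{s,j}}{1+v_s}(y_{s+1}-\mu_s),\qquad\tilde v_j=v_{s,j}-\frac{v_{s,j}^2}{1+v_s}.$$
These satisfy
$$|\tilde\mu_j-\mu_{s+1}|\le\delta|\zeta_{s+1}|,\qquad\tilde v_j-v_{s+1,j}\ge\frac\gamma2,\qquad\frac{\tilde v_j}{v_{s+1,j}}\le\frac{v_s}{v_{s+1}}.$$

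For $0<v<v'$, the ratio of the $\mathcal N(a,v)$ density to the $\mathcal N(a',v')$ density has maximum
$$\sqrt{v'/v}\,\exp\Big(\frac{(a-a')^2}{2(v'-v)}\Big).$$
Let $h_j^*$ be the density of $\mathcal N(\mu_{s+1},v_{s+1,j})$. It follows that $r_{s+1}h_j^*\le h_j$ everywhere, where
$$r_{s+1}=\sqrt{v_{s+1}/v_s}\ \exp(-\delta^2\zeta_{s+1}^2/\gamma).$$

We continue sampling with probability $r_{s+1}h_j^*(\theta)/h_j(\theta)$, and stop otherwise. Integrating over $\theta$, the conditional probability of continuing is $r_{s+1}$ under both hypotheses. Given continuation, the posterior density is $h_j^*$, which is (10) for $s+1$.

The conditional laws of every reward and of every stopping decision thus agree under the two hypotheses, and so do the joint laws. Moreover, $\mathbb P(N=m)=\mathbb E\prod_{s=1}^{m-1}r_s$, where the expectation is over i.i.d. standard normal $\zeta_s$. By Jensen's inequality,
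$$\mathbb P(N=m)\ge\sqrt{v_{m-1}/v_0}\ e^{-m\delta^2/\gamma}\ge2^{-1/2}e^{-1/18}>2/3 .$$
∎

*Proof of Theorem 3.* **Upper bound.** For $T<2K$, the bound $\mathcal R_T\le1$ suffices. For $T\ge2K$, the value of $m$ in Algorithm 1 is at least $T/(4K)$. Lemma 5 gives
$$\mathbb E|\hat\sigma^2-\sigma^2|\le\frac4T\,\mathbb E|U-\sigma^2D|+\mathbb P(D<T/4)\le\frac{36}{\sqrt T}+32\Big(\frac KT\Big)^{3/2}+e^{-T/100}.$$

**Lower bound.** Apply Lemma 6 independently to the $K$ arms, now with $m=\lceil3T/K\rceil$. The policy pulls arm 1 until its stopping time, then arm 2, and so on. If all arms stop before round $T$, it continues arbitrarily. For each $j$ and each fixed vector of means, this is a valid policy, in which the means enter only as constants. We have thus defined priors on $(\pi,f)$ as in Lemma 1.

By Lemma 6, the two hypotheses can be coupled so that all $K$ stopped reward sequences coincide. The expected number of sequences shorter than $m$ is at most $K/3$. With probability at least $1/2$, this number is below $2K/3$. The total length is then at least $Km/3\ge T$, and the two histories agree through round $T$.

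Hence $\mathrm{TV}(P_0,P_1)\le1/2$, and Lemma 1 gives $\mathcal R_T\ge m^{-3/2}/72$. Combining this with $m\le4\max\{1,T/K\}$ and (4) completes the proof. ∎

**Remark 2.** The orders of all three upper bounds are unchanged if the noise is a martingale difference sequence with $|\eta_t|\le1$ and conditional variance $\sigma^2$. In Sections 4.2 and 4.3, the exponential processes are then supermartingales once $\sigma$ is replaced by $1$. In Lemma 5, the clipping is never active, so $D\ge T/2$, and the identity $\mathbb E[\eta(\eta-a)]=\sigma^2$ replaces integration by parts.

## 5 Conclusion

We have found the minimax error of variance estimation under adaptive sampling in three standard models. In linear and Hölder regression, the complexity term of residual estimators is unavoidable, even when the policy is known. In multi-armed bandits, repeated pulls of the same arm reduce the term to $(K/T)^{3/2}$.

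The lower bound in Theorem 3 uses the fact that the estimator does not know the policy. For bandits with a known policy, our results give the upper bound of Theorem 3 and the lower bound (4). The exact rate in that case remains open.

## Appendix A Proof of Proposition 1

Pull each of the arms $1,\dots,K-1$ once, and pull it a second time exactly when its first reward exceeds $1$ in absolute value. Give all remaining rounds to arm $K$. The within-arm sum of squares is
$$\sum_t\eta_t^2-\sum_i\frac1{N_i}\Big(\sum_{s\le N_i}\eta_{i,s}\Big)^2 .$$
The first sum has mean $T$. The term of arm $K$ has mean $1$, because $N_K$ is independent of that arm's noise. With $\xi\sim\mathcal N(0,1)$, the term of any other arm has mean
$$\mathbb E\big[\xi^2\mathbf 1\{|\xi|\le1\}\big]+\mathbb E\Big[\frac{\xi^2+1}2\mathbf 1\{|\xi|>1\}\Big]=1-\frac12\mathbb E(\xi^2-1)_+=1-\frac1{\sqrt{2\pi e}}.$$
The pooled variance therefore has mean $1+(K-1)/\big(\sqrt{2\pi e}\,(T-K)\big)$, and $1/\sqrt{2\pi e}>0.24$. ∎
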